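# A Homogenization Proof of Convergence of the Expected Residual Minimization Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen and Fukushima proved that, if the coefficient matrix of a stochastic linear complementarity problem is an $R_0$ matrix at one point of positive density, then the quasi-Monte Carlo approximations of the expected residual minimization (ERM) problem eventually have nonempty bounded solution sets, and their solutions accumulate only at ERM solutions. This paper gives a short proof in the same setting: continuous data on the unit cube, with the "min" or the Fischer-Burmeister function. One extra variable makes the residual homogeneous, and both assertions follow from one estimate on the unit sphere. The proof also bounds the approximate solution sets uniformly for large samples. It extends to unbounded data, provided that the exact and sampled second moments are bounded and the objective functions converge pointwise.

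**Key words.** Stochastic linear complementarity problem, expected residual minimization, $R_0$ matrix, positive homogeneity.

**AMS subject classifications.** 90C33, 90C15

## 1 Introduction

Given a random matrix $M(\omega)\in R^{n\times n}$ and a random vector $q(\omega)\in R^n$, the stochastic linear complementarity problem (SLCP) consists of the conditions
$$
x\ge 0,\quad M(\omega)x+q(\omega)\ge 0,\quad x^T(M(\omega)x+q(\omega))=0 .
$$
A single $x$ can seldom meet them for every $\omega$. Chen and Fukushima [2] therefore introduced the *expected residual minimization* (ERM) problem
$$
\min_{x\ge 0}\ f(x):=\int_\Omega \|\phi(M(\omega)x+q(\omega),x)\|^2\rho(\omega)\,d\omega . \tag{1.1}
$$
Here $\rho$ is the probability density of $\omega$ and the norm is Euclidean. The function $\phi$, applied componentwise, is either the "min" function $\min(a,b)$ or the Fischer-Burmeister function $a+b-\sqrt{a^2+b^2}$. Both are continuous and satisfy
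$$
\phi(a,b)=0\iff a\ge0,\ b\ge0,\ ab=0, \tag{1.2}
$$
$$
\phi(\lambda a,\lambda b)=\lambda\phi(a,b)\qquad\text{for }\lambda\ge0. \tag{1.3}
$$

A matrix $M$ is an *$R_0$ matrix* if $x=0$ is the only solution of $x\ge0$, $Mx\ge0$, $x^TMx=0$. The main result of Chen and Fukushima [2, Theorem 2.2] concerns quasi-Monte Carlo approximations of (1.1) with continuous data on $\Omega=[0,1]^m$. It assumes that $M(\bar\omega)$ is an $R_0$ matrix at some $\bar\omega$ with $\rho(\bar\omega)>0$. The conclusion is that the approximate problems eventually have nonempty bounded solution sets, and that accumulation points of their solutions solve (1.1).

The proof in [2] has four parts.

1. The $R_0$ property is shown to persist near $\bar\omega$.
2. Level sets of $f$ are bounded by a case analysis of divergent sequences, which is then invoked again for the approximate problems.
3. Pointwise convergence of the objectives is established, using Tseng's comparison [10] of the two functions $\phi$.
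4. Growth and Lipschitz estimates on a level set allow passage to the limit along minimizers.

Later work retains much of this pattern; see Che, Qi and Wei [1, Section 3] for level sets of tensor problems, and Du, Sun, Niu and Zhang [4, Section 3] for absolute value equations. Fang, Chen and Fukushima [5] obtain a nonempty bounded solution set for (1.1) under the weaker *stochastic $R_0$* condition. Chen, Wets and Zhang [3] prove existence and convergence for smoothed sample averages of a residual for variational inequalities. One can also appeal to epi-convergence [9, Theorem 7.33], but the level boundedness of the approximations must then be proved separately.

We treat existence and convergence together. Replacing $q(\omega)$ by $tq(\omega)$ makes the residual homogeneous in $(x,t)$, so it suffices to compare the exact and approximate objectives on a compact sphere. The $R_0$ hypothesis is used once, directly from its definition, to see that a function has no zero there. No perturbation lemma, analysis of divergent sequences, Lipschitz estimate or comparison of the two functions $\phi$ is needed.

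The individual devices are known, and the contribution lies in combining them. Adding a coordinate to represent directions at infinity is classical [9, Chapter 3]. The link between the $R_0$ condition and positivity of the expected residual for $q\equiv0$ appears in [1, Theorem 4.1], which builds on [5]. Hieu [6] derives existence of minimizers from the leading homogeneous part of an objective. Our finite covering step is the usual proof of uniform convergence for equicontinuous integrands [8]. Our final comparison of minimizers is the one used in sketching for least squares [11].

Section 2 contains the whole proof of the theorem. Section 3, which that proof does not need, discusses unbounded data. Section 4 concludes.

## 2 Existence and convergence by homogenization

As in [2, Section 2], let $\Omega=[0,1]^m$, and let $M$, $q$ and $\rho$ be continuous on $\Omega$. For a set $\Omega_k\subset\Omega$ of $N_k$ observations, write
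$$
Q_k[\psi]:=\frac1{N_k}\sum_{\omega\in\Omega_k}\psi(\omega).
$$
We use only the defining property of quasi-Monte Carlo observations, namely uniform distribution [7]:
$$
Q_k[\psi]\to\int_\Omega\psi(\omega)\,d\omega\qquad\text{for every continuous }\psi:\Omega\to R. \tag{2.1}
$$
The approximate ERM problems are
$$
\min_{x\ge0}\ f^{(k)}(x):=Q_k\big[\|\phi(M(\cdot)x+q(\cdot),x)\|^2\rho(\cdot)\big]. \tag{2.2}
$$
The functions $f$ and $f^{(k)}$ are continuous, since the integrand is continuous and $\Omega$ is compact. We write $S$ and $S_k$ for the solution sets of (1.1) and (2.2).

**Lemma 2.1** *Suppose that $\rho(\bar\omega)>0$ and $M(\bar\omega)$ is an $R_0$ matrix for some $\bar\omega\in\Omega$. Then there are $c>0$ and nonnegative numbers $\varepsilon_k\to0$ such that, for all $x\in R^n$ and all $k$,*
$$
1+f(x)\ge c\,(1+\|x\|^2)\qquad\text{and}\qquad |f^{(k)}(x)-f(x)|\le\varepsilon_k\,(1+f(x)). \tag{2.3}
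$$

**Proof:** For $z=(x,t)\in R^{n+1}$, put
$$
h(z,\omega):=t^2+\|\phi(M(\omega)x+tq(\omega),x)\|^2\rho(\omega),
$$
$$
g(z):=\int_\Omega h(z,\omega)\,d\omega,\qquad g_k(z):=Q_k[h(z,\cdot)].
$$
These functions are continuous and, by (1.3), positively homogeneous of degree two in $z$. Let $\Sigma$ be the unit sphere of $R^{n+1}$.

If $g(z)=0$, then the continuous nonnegative function $h(z,\cdot)$ vanishes on the whole cube, in particular at $\bar\omega$. Thus $t=0$ and $\phi(M(\bar\omega)x,x)=0$. By (1.2) and the $R_0$ property, $x=0$. Therefore
$$
c:=\min_\Sigma g>0.
$$

Let $\eta>0$. Since $h$ is uniformly continuous on the compact set $\Sigma\times\Omega$, there is a finite set $Z\subset\Sigma$ such that each $z\in\Sigma$ has some $z'\in Z$ with $|h(z,\omega)-h(z',\omega)|\le\eta$ for all $\omega$. Averaging over $\omega$ gives
$$
\max_\Sigma|g_k-g|\le 2\eta+\max_Z|g_k-g|.
$$
The last term tends to zero by (2.1), and $\eta$ is arbitrary. Hence
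$$
\varepsilon_k:=c^{-1}\max_\Sigma|g_k-g|\to0 .
$$

The inequalities $g(z)\ge c\|z\|^2$ and $|g_k(z)-g(z)|\le\varepsilon_k g(z)$ hold on $\Sigma$, and so everywhere by homogeneity. At $z=(x,1)$ they are (2.3), because $g(x,1)=1+f(x)$ and $g_k(x,1)=1+f^{(k)}(x)$. ∎

The following theorem contains [2, Theorem 2.2] and adds a bound independent of $k$.

**Theorem 2.1** *Suppose that $\rho(\bar\omega)>0$ and $M(\bar\omega)$ is an $R_0$ matrix for some $\bar\omega\in\Omega$. Then $S$ is nonempty and compact. For all large $k$, the sets $S_k$ are nonempty and compact and lie in a common ball. If $x^{(k)}\in S_k$ for these $k$, then all accumulation points of $\{x^{(k)}\}$ belong to $S$.*

**Proof:** Put $p:=1+f$ and $p_k:=1+f^{(k)}$, and take $k$ so large that $\varepsilon_k\le1/2$. By (2.3), the continuous functions $p$ and $p_k$ are at least $\frac c2(1+\|x\|^2)$. Hence $S$ and $S_k$ are nonempty and compact.

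For $x^{(k)}\in S_k$ and any $y\ge0$, (2.3) also gives
$$
(1-\varepsilon_k)\,p(x^{(k)})\le p_k(x^{(k)})\le p_k(y)\le(1+\varepsilon_k)\,p(y). \tag{2.4}
$$
The choice $y=0$ yields the common bound $c\|x^{(k)}\|^2\le 3p(0)$. If a subsequence of $\{x^{(k)}\}$ converges to $\bar x$, then $\bar x\ge0$, and (2.4) gives $p(\bar x)\le p(y)$ for all $y\ge0$. Thus $\bar x\in S$. ∎

**Remark 2.1.** The proof applies to every continuous $\phi$ satisfying (1.2) and (1.3). Also, minimizing each term of $(1-\varepsilon_k)p\le p_k\le(1+\varepsilon_k)p$ gives, for large $k$,
$$
\Big|\min_{x\ge0}f^{(k)}(x)-\min_{x\ge0}f(x)\Big|\le\varepsilon_k\Big(1+\min_{x\ge0}f(x)\Big).
$$

**Remark 2.2.** Following [5], call $M(\cdot)$ a *stochastic $R_0$ matrix* if $x=0$ is the only vector such that $\phi(M(\omega)x,x)=0$ with probability one. This says exactly that $g$ has no zero on $\Sigma$. Since $\bar\omega$ was used for nothing else, Lemma 2.1 and Theorem 2.1 hold under this weaker hypothesis.

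## 3 SLCP with unbounded data

In [2], a general sample space is reduced to the cube by a change of variables. In applications, this can produce data that are unbounded near the boundary. Finite second moments and uniform distribution alone then do not ensure convergence.

**Example 1.** Take $n=m=1$, $\rho\equiv1$, $M\equiv1$ and the "min" function. Let $q(\omega)=-\omega^{-1/4}$ for $\omega>0$ and $q(0)=0$. Then
$$
f(x)=\int_0^1(x-\omega^{-1/4})^2d\omega=x^2-\tfrac83x+2,
$$
so $S=\{4/3\}$. The sets $\Omega_k=\{k^{-4},2/k,3/k,\dots,1\}$, $k\ge2$, satisfy (2.1). However, the unique solution of (2.2) is
$$
x^{(k)}=1+\frac1k\sum_{i=2}^k(i/k)^{-1/4}\ \to\ \frac73 .
$$

The proof in [2] relies on two further facts, both automatic in Section 2: pointwise convergence of $f^{(k)}$, and a bound on sampled second moments. Our argument also works from such hypotheses. We express the moment bound through
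$$
\kappa(\omega):=(1+\|M(\omega)\|+\|q(\omega)\|)^2\rho(\omega).
$$
The summand $1$, absent in [2], is needed in a Lipschitz estimate for the residual. Indeed, $x\mapsto\min(q,x)$ has Lipschitz constant $1$ however small $q>0$ is.

**Theorem 3.1** *Let $M$, $q$ and the density $\rho$ be measurable on $\Omega=[0,1]^m$, and let $\phi$ be the "min" or the Fischer-Burmeister function. Assume that*

1. *$\int_\Omega\kappa\,d\omega\le K$ and $Q_k[\kappa]\le K$ for some $K<\infty$ and all $k$;*
2. *$f^{(k)}(x)\to f(x)$ for each $x\ge0$;*
3. *$M(\cdot)$ is a stochastic $R_0$ matrix.*

*Then the conclusions of Theorem 2.1 hold. Condition 3 is satisfied if $M$ and $\rho$ are continuous at a point $\bar\omega$ where $\rho(\bar\omega)>0$ and $M(\bar\omega)$ is an $R_0$ matrix.*

**Proof:** Define $h$, $g$ and $g_k$ as before, and let $\Sigma_+:=\Sigma\cap R^{n+1}_+$. Both choices of $\phi$ satisfy $|\phi(a,b)-\phi(a',b')|\le2(|a-a'|+|b-b'|)$. Since $\sqrt h$ is the norm of the vector $(t,\sqrt\rho\,\phi(Mx+tq,x))$, we have
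$$
\big|\sqrt{h(z,\omega)}-\sqrt{h(z',\omega)}\big|\le\big(1+2\sqrt{\kappa(\omega)}\big)\|z-z'\|,\qquad h(0,\omega)=0.
$$
By Minkowski's inequality, $\sqrt g$ and all $\sqrt{g_k}$ are finite and Lipschitz with constant $L:=1+2\sqrt K$. They vanish at $0$, so they are at most $L$ on $\Sigma_+$. Hence $g$ and all $g_k$ are $2L^2$-Lipschitz on $\Sigma_+$.

At points of $\Sigma_+$ with $t>0$, condition 2 gives
$$
g_k(x,t)=t^2\big(1+f^{(k)}(x/t)\big)\to g(x,t).
$$
These points are dense in $\Sigma_+$, so for any $\eta>0$ they contain a finite $\eta$-net $Z$ of $\Sigma_+$. Then
$$
\max_{\Sigma_+}|g_k-g|\le4L^2\eta+\max_Z|g_k-g|,
$$
and $g_k\to g$ uniformly on $\Sigma_+$. Condition 3 gives $\min_{\Sigma_+}g>0$. Homogeneity now yields (2.3) for all $x\ge0$. Since $f=g(\cdot,1)-1$ and $f^{(k)}=g_k(\cdot,1)-1$ are continuous, the proof of Theorem 2.1 applies unchanged.

For the last assertion, suppose $\phi(M(\omega)x,x)=0$ with probability one. Every neighborhood of $\bar\omega$ in $\Omega$ has positive probability, so this equation holds at points arbitrarily close to $\bar\omega$. By continuity it holds at $\bar\omega$, and hence $x=0$. ∎

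## 4 Concluding remarks

For continuous data on the cube satisfying the $R_0$ hypothesis, the theorem of Chen and Fukushima reduces to (2.3): the function $1+f$ grows at least quadratically, and $(1+f^{(k)})/(1+f)\to1$ uniformly on the whole space. The argument depends on the homogeneity of $\phi$ and on the affine form of $M(\omega)x+q(\omega)$. It concerns global minimizers, and gives no result for stationary points or for general nonlinear complementarity problems.
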